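# The Cost of Agnostic Mixed Linear Regression at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic mixed linear regression, a learner sees samples from an arbitrary distribution and must predict a list of $k$ labels nearly as well as the best $k$ linear functions. Lists are scored by the min-loss, or by the soft-min loss at inverse temperature $\beta$. The known guarantees for alternating minimization (AM) and expectation maximization (EM) are local. They need a good initialization and geometric conditions, and they stop at an error floor.

We remove these restrictions and determine the computational cost of the problem. For every distribution with bounded covariates and labels, excess min-loss $\epsilon$ can be reached in time $d\cdot 2^{O(1/\sqrt\epsilon)}$, uniformly in $k$, and the exponent is optimal already for $k=2$. For fixed $k\ge2$, the soft-min loss costs $\exp\tilde\Theta(\min\{\beta,1/\sqrt\epsilon\})$, and it is learnable in polynomial time at every fixed temperature. The lower bounds are unconditional for statistical query algorithms. They hold for all algorithms if continuous LWE is exponentially hard.

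Our lists have exactly $k$ entries, but the entries are not linear in the covariates. This is necessary: under Gap-ETH, any min-loss learner that returns two lines needs time $2^{\Omega(1/\epsilon)}$.

## 1 Introduction

Let $\mathcal D$ be a distribution of covariate–label pairs $(x,y)\in\mathbb R^d\times\mathbb R$ from which we can draw independent samples. Mixed linear regression asks for $k$ linear functions that together explain such data. In the classical version, each label is generated by one of $k$ hidden lines.

Pal et al. (2022) dropped the generative model. They proposed to predict a list $t=(t_1,\dots,t_k)$ for each $x$ and to pay the *min-loss*
$$\ell_\infty(t,y)=\min_{j\in[k]}(y-t_j)^2 .$$
Ghosh and Mazumdar (2024) added the *soft-min loss* at inverse temperature $\beta$,
$$\ell_\beta(t,y)=\sum_{j=1}^k \pi_j\,(y-t_j)^2,\qquad \pi_j=\frac{e^{-\beta(y-t_j)^2}}{\sum_l e^{-\beta(y-t_l)^2}} .$$
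They analyzed gradient AM for the first loss and gradient EM for the second. Their theorems assume Gaussian covariates and a starting point near the population minimizer. The final error is governed by pointwise misspecification and separation parameters, and it does not vanish with more data.

This leaves the underlying learning question open. With no starting point and no structure in the data, how much computation does it take to match the best $k$ lines, and does the temperature matter? We answer both parts of the question.

### 1.1 Setup and Parameters

We work in the bounded setting in which Ghosh and Mazumdar (2024, Section 5) study generalization: $\|x\|\le1$ and $|y|\le1$. Nothing else is assumed about $\mathcal D$. For a list predictor $h:\mathbb R^d\to\mathbb R^k$ and $\beta\in(0,\infty]$, put
$$\mathcal L_\beta(h)=\mathbb E\,\ell_\beta(h(x),y),\qquad \mathrm{OPT}_\beta=\min_{\|\theta_1\|,\dots,\|\theta_k\|\le1}\mathbb E\,\ell_\beta(\Theta x,y),$$
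where $\Theta x=(\langle\theta_j,x\rangle)_{j\in[k]}$. A bound $R$ on the labels and parameters is handled by replacing $(\epsilon,\beta)$ with $(\epsilon/R^2,\beta R^2)$.

For $\epsilon\in(0,1/2)$, an *$\epsilon$-learner* is an algorithm that, for every $\mathcal D$, returns with probability at least $9/10$ a predictor satisfying
$$\mathcal L_\beta(h)\le \mathrm{OPT}_\beta+\epsilon .$$
Its running time covers training and one evaluation of $h$. The learner is *proper* if $h(x)=\Theta x$ for some $\Theta$, as is the case for AM and EM. We measure excess loss because, without further assumptions, the minimizing parameters need not be unique.

Write $H$ for entropy. Since $\ell_\beta=-\beta^{-1}\log\sum_je^{-\beta(y-t_j)^2}+\beta^{-1}H(\pi)$, we have
$$\ell_\infty\le\ell_\beta\le\ell_\infty+\beta^{-1}\log k. \tag{1}$$

### 1.2 Summary of Contributions

The table gives our bounds for $k\ge 2$. The upper bounds omit a factor $d$.

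| Loss | Upper bound | Lower bound |
|---|---|---|
| Min-loss | $2^{O(1/\sqrt\epsilon)}$ | $2^{\Omega_k(1/\sqrt\epsilon)}$ |
| Soft-min, $1\le\beta\le1/\sqrt\epsilon$ | $2^{O(k\beta\log(1/\epsilon))}$ | $2^{\Omega_k(\beta)}$ |
| Soft-min, $\beta\ge1/\sqrt\epsilon$ | $2^{O_k(\log^2(1/\epsilon)/\sqrt\epsilon)}$ | $2^{\Omega_k(1/\sqrt\epsilon)}$ |
| Min-loss, $k=2$, proper | | $2^{\Omega(1/\epsilon)}$ |

The min-loss algorithm is a convex relative of gradient AM. It replaces a list by a measure of total mass $k$ and charges each label to the nearest unit of mass. Rounding the measure back to $k$ points loses nothing. The last row shows that no method of initializing or restarting two-line AM or EM can match its running time.

The same convexification applies to any base class. In Section 6 we reduce learning with $k$ models to polynomially many fits of a single model under a clipped loss. This covers mixtures of nonlinear regressors and of multiclass classifiers, a direction raised by Ghosh and Mazumdar.

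### 1.3 Related works

The closest works are Pal et al. (2022) and Ghosh and Mazumdar (2024). Besides a local analysis of AM, the former gives a subsampling algorithm whose time is exponential in $k^2d/\epsilon^2$, under conditions on the optimal clusters. Ghosh (2026) extends the local analysis of gradient EM to other base losses. Exact minimization of the min-loss is NP-hard (Yi et al., 2014).

In the generative model with Gaussian covariates, EM is analyzed by Balakrishnan et al. (2017) and Kwon et al. (2019), and a polynomial-time algorithm has recently appeared (arXiv:2612.50967). Robust learners for multi-index models (Diakonikolas et al., 2025, 2026) treat single predictions under Gaussian or log-concave covariates. Pabbaraju and Sarmasarkar (2025) characterize the statistical learnability of list regression.

We use several known ideas.

- The fractional loss is the facility-location relaxation, and its rounding is systematic sampling (Madow, 1949). Fotakis et al. (2019) round this relaxation losslessly on the line, and Fotakis et al. (2021) use it for online clustering without covariates.
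- Learning through polynomial kernels follows Shalev-Shwartz et al. (2011) and Goel et al. (2017). Applied directly to the min-loss, that method needs degree $\Omega(1/\epsilon)$, because the loss has a kink.
- Our positive kernels are those of Fejér–Korovkin and Jackson (DeVore and Lorentz, 1993).
- The optimization step is online gradient descent (Zinkevich, 2003), with a version of the constraint reduction of Cutkosky and Orabona (2018).
- Continuous LWE is due to Bruna et al. (2021). Tiegel (2023) and Diakonikolas et al. (2023) used it to prove hardness of agnostic learning.

### 1.4 Organization

Sections 2 and 3 treat the min-loss and the soft-min loss. Section 4 states the lower bounds, and Section 5 sketches the arguments. Section 6 treats general base classes, and Section 7 lists open problems. Full proofs are in Appendices A–D.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $a_+=\max\{a,0\}$, and $\Pi_P$ for Euclidean projection onto $P$. For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients. The Chebyshev polynomials satisfy $|T_l|_1\le3^l$. Constants $C,c$ may change from line to line. Running times count arithmetic operations, and convex quadratic programs count as polynomial time.

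We use the features
$$\psi_m(x)=(1,x,x^{\otimes2},\dots,x^{\otimes m}),\qquad \langle\psi_m(x),\psi_m(x')\rangle=\sum_{l\le m}\langle x,x'\rangle^l .$$
If $p$ has degree at most $m$ and all $\|\theta_j\|\le1$, then expanding in monomials gives
$$p(\Theta x)=\langle w,\psi_m(x)\rangle\quad\text{for some $w$ with }\|w\|\le|p|_1. \tag{2}$$

## 2 Agnostic Mixed Linear Regression: Min-Loss

If $k\ge1/\sqrt\epsilon$, a fixed evenly spaced list has min-loss at most $1/k^2\le\epsilon$. When stating running times in this section, we therefore assume $k<1/\sqrt\epsilon$.

### 2.1 Fractional Gradient AM Algorithm

A *fractional list* is a finitely supported nonnegative measure $\nu$ on $\mathbb R$ of total mass $k$. Let $Q_\nu(s)=\min\{z:\nu((-\infty,z])\ge s\}$. For $u\in(0,1]$, define
$$\mathrm{Round}(\nu,u)=\big(Q_\nu(u),Q_\nu(u+1),\dots,Q_\nu(u+k-1)\big).$$

**Lemma 2.1 (Exact convexification).** *Let $c:\mathbb R\to[0,\infty)$ have intervals as its sublevel sets. Let $\bar c(\nu)$ be the expectation of $\min_jc(t_j)$, where $t=\mathrm{Round}(\nu,u)$ and $u$ is uniform. Then*
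$$\bar c(\nu)=\int_0^\infty\big(1-\nu\{c\le r\}\big)_+\,dr=\max_{\lambda\ge0}\Big[\lambda-\int(\lambda-c)_+\,d\nu\Big].$$
*The maximum is attained at the least $\lambda$ with $\nu\{c\le\lambda\}\ge1$. Moreover, $\bar c(\nu)\le\int c\,d\mu$ for every probability measure $\mu\le\nu$.*

We write $\bar\ell(\nu,y)$ for $\bar c(\nu)$ when $c(z)=(y-z)^2$. By the lemma, it is convex in $\nu$. The next lemma spreads one prediction over a grid, with weights that depend polynomially on the prediction.

**Lemma 2.2 (Polynomial dithering).** *Let $m\ge2$, $M=m+3$ and $z_a=\cos(2\pi a/M)$ for $a\in[M]$. There are polynomials $p_a$ of degree at most $m$, with $|p_a|_1\le3^{m+1}/M$, such that for all $t,y\in[-1,1]$ the vector $(p_a(t))_a$ is a probability vector and*
$$\sum_ap_a(t)(y-z_a)^2\le(y-t)^2+20/m^2 .$$

We identify each $\nu\in P=\{\nu\in\mathbb R_+^M:\sum_a\nu_a=k\}$ with the fractional list that puts mass $\nu_a$ at $z_a$. Set $G=4\sqrt M$.

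> **Algorithm 1: Fractional gradient AM**
>
> **Input:** samples $(x_i,y_i)_{i\le n}$, degree $m$, step size $\gamma$.
>
> **Initialization:** $W_1=0$.
>
> For $i=1,\dots,n$:
>
> 1. *Predict.* Set $v_i=W_i\psi_m(x_i)$ and $\nu_i=\Pi_P(v_i)$. Let $\xi_i$ be the unit vector along $v_i-\nu_i$, or $0$ if $v_i=\nu_i$.
> 2. *Assign.* Let $\lambda_i$ be the least $\lambda$ such that $\{z:(y_i-z)^2\le\lambda\}$ has $\nu_i$-mass at least $1$. Set $g_{i,a}=-(\lambda_i-(y_i-z_a)^2)_+$.
> 3. *Gradient step.* Set $W_{i+1}=W_i-\gamma\,(g_i+G\xi_i)\,\psi_m(x_i)^\top$.
>
> **Output:** $h(x)=\mathrm{Round}(\Pi_P(W_i\psi_m(x)),u)$, with $i\in[n]$ and $u\in(0,1]$ drawn uniformly once.

We store $W_i$ as a sum of rank-one terms. The algorithm then runs in time $d\cdot\mathrm{poly}(n,m)$.

### 2.2 Theoretical Guarantees

**Theorem 2.3 (Min-loss).** *For a step size depending only on $k,m,n$, every sequence with $\|x_i\|\le1$ and $|y_i|\le1$, and every $\Theta$ with $\|\theta_j\|\le1$, Algorithm 1 satisfies*
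$$\frac1n\sum_{i=1}^n\bar\ell(\nu_i,y_i)\le\frac1n\sum_{i=1}^n\ell_\infty(\Theta x_i,y_i)+\frac{20}{m^2}+\frac{k\,4^{m+3}}{\sqrt n}.$$
*Consequently, the min-loss has an $\epsilon$-learner with running time $d\cdot2^{O(1/\sqrt\epsilon)}$. The constant in the exponent is absolute.*

The method also handles Gaussian covariates, which do not lie in the unit ball.

**Corollary 2.4 (Sub-Gaussian covariates).** *Replace $\|x\|\le1$ by the condition $(\mathbb E|\langle\theta,x\rangle|^p)^{1/p}\le\sqrt p$ for all unit $\theta$ and all $p\ge2$. This holds for $\mathcal N(0,I_d)$. Then the min-loss has an $\epsilon$-learner with running time $(2d)^{O(1/\epsilon)}$.*

**Remark 2.5 (Error floor).** The term $20/m^2$ is chosen by the user. It does not depend on the misspecification, separation or cluster proportions of the data.

**Remark 2.6 (Arbitrary sequences).** The inequality in Theorem 2.3 is deterministic, so it is also a regret bound for online list prediction.

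## 3 Learning with the Soft-Min Loss

### 3.1 Algorithm

Lemma 2.1 does not apply to the soft-min loss, so we convexify in the space of loss profiles. Let $\mathcal Y$ be a fine net of $[-1,1]$ and $\mathcal T$ a fine net of $[-3,3]^k$. The *profile* of a list $t$ is $(\ell_\beta(t,z))_{z\in\mathcal Y}$. Let $P$ be the convex hull of the profiles of lists in $\mathcal T$.

> **Algorithm 2: Gradient descent on loss profiles**
>
> Run Algorithm 1 with this $P$ and with $G=1$, making two changes.
>
> 1. In the assignment step, let $g_i$ be the coordinate vector of the point of $\mathcal Y$ nearest to $y_i$.
> 2. To round $\nu\in P$, write it as a convex combination of profiles. Use $u$ to select a list with those probabilities.

One convex quadratic program gives both the projection and the convex combination.

### 3.2 Theoretical Guarantees

**Theorem 3.1 (Soft-min loss).** *Let $k\ge2$, let $\beta$ be finite, and put $\bar\beta=\max\{1,\beta\}$. The loss $\ell_\beta$ has $\epsilon$-learners with running times*

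*(a) $\;d\cdot(\bar\beta/\epsilon)^{O(k\bar\beta)}$, and*

*(b) $\;d\cdot\exp\big(O_k(\epsilon^{-1/2}\log^2(1/\epsilon))\big)$, uniformly in $\beta$.*

**Discussion and comparison between the two losses.** For fixed $k$ and $\beta$, part (a) is polynomial in $d$ and $1/\epsilon$. The next section rules out such a bound for the min-loss. The two losses thus have different global complexity, although the local analyses of AM and EM look alike. The difference disappears, up to logarithms in the exponent, at $\beta\approx\epsilon^{-1/2}$. This is much earlier than the scale $\beta\approx1/\epsilon$ suggested by (1).

## 4 Lower Bounds

In the problem $\mathrm{CLWE}_N$ we receive independent pairs $(g,\zeta)$ with $g\sim\mathcal N(0,I_N)$, and must distinguish two cases.

- *Null:* $\zeta$ is uniform on $[0,1)$ and independent of $g$.
- *Planted:* $\zeta=\sqrt N\langle w,g\rangle+e \bmod 1$, for a hidden unit vector $w$ and independent noise $e\sim\mathcal N(0,1/16)$.

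These parameters are covered by the quantum reduction of Bruna et al. (2021) from approximating worst-case $N$-dimensional lattice problems within polynomial factors. That reduction motivates the assumption that $\mathrm{CLWE}_N$ needs time $2^{\Omega(N)}$. We do not otherwise use it.

A *statistical query* (SQ) algorithm accesses $\mathcal D$ only through expectations of $[-1,1]$-valued functions, each answered within a tolerance $\tau$.

**Theorem 4.1 (All list predictors).** *Fix $k\ge2$. There is a constant $C_k$ such that the following holds for all large $N$, in dimension $d=N+1$, whenever $\beta\in(0,\infty]$ and $\min\{\beta,\epsilon^{-1/2}\}\ge C_kN$.*

*(a) An $\epsilon$-learner for $\ell_\beta$ with running time $T$ solves $\mathrm{CLWE}_N$ in time $T\cdot\mathrm{poly}(N)$.*

*(b) An SQ $\epsilon$-learner for $\ell_\beta$ needs $2^{\Omega(N)}$ queries or tolerance $2^{-\Omega(N)}$.*

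The randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that, for some $\eta>0$, time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates an $\eta$ fraction of the clauses.

**Theorem 4.2 (Proper learners).** *Under randomized Gap-ETH, no proper $\epsilon$-learner for the min-loss with $k=2$ runs in time $\mathrm{poly}(d)\cdot2^{o(1/\epsilon)}$.*

## 5 Proof Sketches

### 5.1 Min-Loss (Theorem 2.3)

Adding nearly unbiased noise of size $\sigma$ to the predictions raises the min-loss by only $O(\sigma^2)$, because every kink of the loss is concave. Lemma 2.2 supplies noise of size $1/m$ whose law is a degree-$m$ polynomial in the prediction. Hence degree $O(1/\sqrt\epsilon)$ suffices.

We add the $k$ noise laws to form a fractional list, so the degree does not grow with $k$. This list is linear in $\psi_m(x)$, and its loss is convex by Lemma 2.1. Gradient descent therefore competes with it.

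### 5.2 Soft-Min Loss (Theorem 3.1)

The loss is analytic in a strip of width about $1/\bar\beta$, which gives part (a).

For part (b), the noise argument alone fails, since the soft-min loss has large positive curvature near ties. We cancel the resulting damage by rare, larger moves. A tie between two predictions on the same side of the label is repaired by splitting them. A tie across the label is repaired by translating the whole list. These moves are chosen without seeing the label, and their probabilities are arranged so that one random list works for all labels.

### 5.3 Lower Bound (Theorem 4.1)

We choose a label distribution whose optimal pair of predictions can be translated by $s$ at a cost of at most $s^4$. A planted CLWE sample lets us make the label avoid the midpoint of a hidden translate, at resolution about $1/N$. This gains order $1/N^2$ from the kink at the midpoint. The translate has size about $1/\sqrt N$, and with suitable constants its cost is smaller than the gain. In the null case no predictor gains anything.

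## 6 Generalization Guarantees for General Mixtures

Let $\mathcal H$ be any class of real-valued functions. Let $c(t,y)\in[0,1]$ be a base loss whose sublevel sets in $t$ are intervals. Examples are the truncated squared loss and the zero-one loss on integer-coded classes. A list pays $\min_jc(t_j,y)$, and $\mathcal L$ denotes its population loss.

A *clipped fit* with thresholds $\lambda\in[0,1]^n$ returns a function $h\in\mathcal H$ that minimizes
$$\frac1n\sum_i\min\{c(h(x_i),y_i),\lambda_i\}$$
up to an additive error $\tau$.

> **Algorithm 3: Alternating clipped fits**
>
> Start from $\lambda=0$. For $s=1,\dots,T$, where $T=kL$ for an integer $L$:
>
> 1. Let $h_s$ be a clipped fit with thresholds $\lambda$.
> 2. Add $\big(1-k\mathbf 1\{c(h_s(x_i),y_i)<\lambda_i\}\big)/(k\sqrt T)$ to each $\lambda_i$, and project to $[0,1]$.
>
> For $r\in[L]$, the predictor $h^{[r]}$ sorts $h_1(x),\dots,h_T(x)$ and returns the entries in positions $r,r+L,\dots,r+(k-1)L$.

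**Theorem 6.1.** *Suppose that for every $a$, the sets $\{(x,y):c(h(x),y)\le a\}$ with $h\in\mathcal H$ have VC dimension at most $V$, where $V\ge1$. Then, with probability at least $9/10$,*
$$\frac1L\sum_{r=1}^L\mathcal L(h^{[r]})\le\inf_{h_1^*,\dots,h_k^*\in\mathcal H}\mathcal L(h^*)+k\tau+\frac k{\sqrt T}+Ck\sqrt{\frac Vn}.$$

A good offset $r$ can be selected on held-out data.

**Remark 6.2 (No norm bounds).** Take linear functions, $|y|\le1$ and $c=\min\{(y-t)^2/4,1\}$. Then $V=O(d)$. An exact clipped fit is found by running least squares on each of the $n^{O(d)}$ sets $\{i:(y_i-\langle\theta,x_i\rangle)^2<4\lambda_i\}$. After clipping predictions to $[-1,1]$, we obtain excess min-loss $\epsilon$ in time $(kd/\epsilon)^{O(d)}$, with no bound on $x$ or $\theta_j$.

## 7 Conclusion and Open Problems

Agnostic mixed linear regression can be solved without initialization, separation or Gaussian covariates. Its cost is exponential in $\min\{\beta,\epsilon^{-1/2}\}$, up to logarithmic factors in the exponent at finite $\beta$.

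Several questions remain. Can those logarithms be removed? Can the soft-min exponent be made independent of $k$, as the min-loss exponent is? Finally, Algorithms 1 and 2 use a number of samples comparable to their running time. We do not know whether the same time is attainable with polynomially many samples.

## A Proof of Theorem 2.3

### A.1 Proof of Lemma 2.1

For an interval $I$, the set $\{s\in(0,k]:Q_\nu(s)\in I\}$ is an interval of length $\nu(I)$. It meets $u+\mathbb Z$ with probability $\min\{1,\nu(I)\}$. Hence
$$\Pr\big(\min_jc(t_j)>r\big)=(1-\nu\{c\le r\})_+,$$
and integration gives the first formula.

Next,
$$\lambda-\int(\lambda-c)_+\,d\nu=\int_0^\lambda(1-\nu\{c\le r\})\,dr .$$
The integrand on the right is nonincreasing. This gives the second formula and its maximizer. If $\mu\le\nu$ is a probability measure, the left side is at most $\lambda-\int(\lambda-c)\,d\mu=\int c\,d\mu$. ∎

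### A.2 Proof of Lemma 2.2

Let $J(\phi)=1+2\sum_{l=1}^m\hat J_l\cos l\phi$ be any nonnegative trigonometric polynomial. Then $|\hat J_l|\le1$. With $\phi_a=2\pi a/M$ and $t=\cos\phi$, define
$$p_a(t)=\frac{J(\phi_a-\phi)+J(\phi_a+\phi)}{2M}=\frac1M\Big(1+2\sum_{l=1}^m\hat J_l\cos(l\phi_a)\,T_l(t)\Big). \tag{3}$$
These polynomials are nonnegative on $[-1,1]$ and satisfy $|p_a|_1\le3^{m+1}/M$. Since $m+2<M$, discrete orthogonality gives
$$\sum_ap_a(t)=1,\qquad\sum_ap_a(t)z_a=\hat J_1t,\qquad\sum_ap_a(t)T_2(z_a)=\hat J_2T_2(t). \tag{4}$$
The inequality $1-\cos2\phi\le4(1-\cos\phi)$ implies $1-\hat J_2\le4(1-\hat J_1)$. Therefore
$$\sum_ap_a(t)(y-z_a)^2-(y-t)^2=2yt(1-\hat J_1)-\tfrac12(1-\hat J_2)T_2(t)\le4(1-\hat J_1).$$

Now take $J=|\sum_{l=0}^mb_le^{il\phi}|^2$, where $b$ is the unit vector with $b_l\propto\sin\frac{(l+1)\pi}{m+2}$. Setting $b_{-1}=b_{m+1}=0$, we have $b_{l-1}+b_{l+1}=2b_l\cos\frac\pi{m+2}$. Thus $\hat J_1=\sum_lb_lb_{l+1}=\cos\frac\pi{m+2}$, and $4(1-\hat J_1)\le20/m^2$. ∎

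### A.3 Auxiliary Lemmas

**Lemma A.1.** *Run steps 1 and 3 of Algorithm 1 with any closed convex $P$ and any vectors $g_i$ with $\|g_i\|\le G$. Write $\psi_i=\psi_m(x_i)$. For every $W^*$ and all $\nu_i^*\in P$,*
$$\sum_i\langle g_i,\nu_i-\nu_i^*\rangle\le\frac{\|W^*\|^2}{2\gamma}+2\gamma G^2\sum_i\|\psi_i\|^2+2G\sum_i\|W^*\psi_i-\nu_i^*\|.$$
*If $\|W^*\|\le B$ and $\|x_i\|\le1$, the choice $\gamma=B/(2G\sqrt{(m+1)n})$ makes the first two terms sum to at most $2BG\sqrt{(m+1)n}$.*

*Proof.* Let $\tilde g_i=g_i+G\xi_i$, so that $\|\tilde g_i\|\le2G$. The projection property gives $\langle\xi_i,\nu_i-\nu_i^*\rangle\ge0$. Hence
$$\langle\tilde g_i,v_i-\nu_i^*\rangle-\langle g_i,\nu_i-\nu_i^*\rangle=\langle g_i,v_i-\nu_i\rangle+G\|v_i-\nu_i\|+G\langle\xi_i,\nu_i-\nu_i^*\rangle\ge0 .$$
Also,
$$\langle\tilde g_i,v_i-\nu_i^*\rangle\le\langle\tilde g_i\psi_i^\top,W_i-W^*\rangle+2G\|W^*\psi_i-\nu_i^*\|.$$
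The first term on the right equals
$$\frac{\|W_i-W^*\|^2-\|W_{i+1}-W^*\|^2}{2\gamma}+\frac\gamma2\|\tilde g_i\|^2\|\psi_i\|^2 .$$
Summing over $i$ proves the claim. ∎

**Lemma A.2.** *Suppose a randomized procedure returns a predictor $h$ with values in $[-3,3]^k$ and $\mathbb E\,\mathcal L_\beta(h)\le\mathrm{OPT}_\beta+\epsilon/2$. Then there is an $\epsilon$-learner whose time is larger by a factor $\mathrm{poly}(1/\epsilon)$.*

*Proof.* Taking $\Theta=0$ shows that $\mathrm{OPT}_\beta\le1$. By Markov's inequality, $\mathcal L_\beta(h)\le\mathrm{OPT}_\beta+3\epsilon/4$ with probability at least $\epsilon/7$. Repeat the procedure $O(1/\epsilon)$ times. Estimate each loss within $\epsilon/8$ on fresh samples, using Hoeffding's inequality, and return the best predictor. ∎

### A.4 Completing the Proof

Define $\nu^*_a(x)=\sum_jp_a(\langle\theta_j,x\rangle)$. Then $\nu^*(x)\in P$, and it dominates each of the $k$ probability vectors $(p_a(\langle\theta_j,x\rangle))_a$. Lemmas 2.1 and 2.2 give
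$$\bar\ell(\nu^*(x),y)\le\ell_\infty(\Theta x,y)+20/m^2 .$$
By (2), $\nu^*(x)=W^*\psi_m(x)$ for some $W^*$ with $\|W^*\|\le B:=k3^{m+1}/\sqrt M$.

Since $\lambda_i\le4$, we have $\|g_i\|\le G$. The maximum formula in Lemma 2.1 gives
$$\bar\ell(\nu_i,y_i)-\bar\ell(\nu^*(x_i),y_i)\le\langle g_i,\nu_i-\nu^*(x_i)\rangle .$$
Lemma A.1 bounds the sum of these terms by $8k3^{m+1}\sqrt{(m+1)n}\le k4^{m+3}\sqrt n$. This proves the inequality in the theorem.

For independent samples, $W_i$ is independent of $(x_i,y_i)$. By Lemma 2.1, the left side of that inequality then has expectation $\mathbb E\,\mathcal L_\infty(h)$. Take $m=\lceil\sqrt{80/\epsilon}\rceil$ and $n=\lceil k^24^{2m+8}/\epsilon^2\rceil$, and apply Lemma A.2. ∎

### A.5 Proof of Corollary 2.4

Run Algorithm 1 on $(x,y)/(4\sqrt m)$. Put $\tau=\max_j|\langle\theta_j,x\rangle|/(4\sqrt m)$. The moment condition gives $\mathbb E\tau^m\le k4^{-m}$. It also gives $\mathbb E\|x\|^{2l}\le(2ld)^l$, so the features of the scaled covariate satisfy $\mathbb E\|\psi\|^2\le(m+1)d^m$.

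When $\tau\le1$, use $\nu^*=W^*\psi$ as above. When $\tau>1$, use any $\nu^*\in P$. In that case $\bar\ell(\nu^*,\cdot)\le4$ and $\|W^*\psi-\nu^*\|\le2k3^{m+1}\tau^m$.

Take expectations in Lemma A.1, with the step size divided by $d^{m/2}$. In the original units, the expected excess loss is at most
$$16m\Big(\frac{20}{m^2}+Ck^2\sqrt m\,(3/4)^m+\frac{k4^{m+3}d^{m/2}}{\sqrt n}\Big).$$
Since $k^2<1/\epsilon$, this is at most $\epsilon/2$ for some $m=O(1/\epsilon)$ and $n=(2d)^{O(1/\epsilon)}$. Clip the predictions to $[-1,1]$ and apply Lemma A.2. ∎

## B Proof of Theorem 3.1

### B.1 A Sufficient Condition

We have
$$\frac{\partial\ell_\beta}{\partial t_j}=2(t_j-y)\pi_j\big[1-\beta((y-t_j)^2-\ell_\beta)\big].$$
So on $[-3,3]^k\times[-1,1]$, the loss is $136\bar\beta$-Lipschitz in $y$, and in $t$ for the sup norm. Choose $\mathcal Y$ of size $O(\bar\beta/\epsilon)$ so that rounding a label changes the loss by at most $\epsilon/20$. Put $\epsilon'=\epsilon/(100\sqrt{|\mathcal Y|})$. Choose $\mathcal T$ of size $(\bar\beta/\epsilon)^{O(k)}$ so that rounding a list changes the loss by at most $\epsilon'$.

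Suppose there are polynomials $(F_z)_{z\in\mathcal Y}$ of degree at most $D$, with $|F_z|_1\le S$, such that for each $t\in[-1,1]^k$ some $\nu^*\in P$ satisfies
$$\|(F_z(t))_z-\nu^*\|\le\epsilon/50,\qquad \nu_z^*\le\ell_\beta(t,z)+\epsilon/8\quad\text{for all }z\in\mathcal Y. \tag{5}$$
Run Algorithm 2 with degree $D$. By (2), Lemma A.1 applies with $B=S\sqrt{|\mathcal Y|}$. The expected excess loss is therefore at most
$$\frac{2\epsilon}{20}+\frac\epsilon8+\frac{2\epsilon}{50}+2S\sqrt{\frac{|\mathcal Y|(D+1)}n}.$$
This is below $\epsilon/2$ once $n\ge100S^2|\mathcal Y|(D+1)/\epsilon^2$. Lemma A.2 then gives an $\epsilon$-learner with time $d\cdot\mathrm{poly}(S,D,|\mathcal Y|,|\mathcal T|,1/\epsilon)$. It remains to construct the polynomials.

### B.2 Proof of Part (a)

Fix $z\in[-1,1]$. Let $t\in\mathbb C^k$ satisfy $|\mathrm{Re}\,t_j|\le2$ and $|\mathrm{Im}\,t_j|\le1/(6\bar\beta)$. Each $e^{-\beta(z-t_j)^2}$ then has argument in $[-1,1]$. Their sum has modulus at least half the sum of their moduli. Hence $\ell_\beta(\cdot,z)$ is holomorphic there and bounded by $20$.

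Substitute $t_j=\cos\phi_j$ and shift contours to $|\mathrm{Im}\,\phi_j|=1/(8\bar\beta)$. This yields
$$\ell_\beta(t,z)=\sum_{l\in\mathbb Z^k}c_l\prod_jT_{|l_j|}(t_j),\qquad|c_l|\le20e^{-\|l\|_1/(8\bar\beta)}.$$
Let $F_z$ be the sum over $\|l\|_1\le D$. Since $\sum_{l\in\mathbb Z}e^{-|l|/(16\bar\beta)}\le40\bar\beta$, the truncation error is at most $20(40\bar\beta)^ke^{-D/(16\bar\beta)}$. Also, $|F_z|_1\le20(40\bar\beta)^k3^D$.

Some $D=O(k\bar\beta\log(\bar\beta/\epsilon))$ makes the error at most $\epsilon'$. Then (5) holds with $\nu^*$ equal to the profile of the list in $\mathcal T$ nearest to $t$. ∎

### B.3 Damage and Repair

In this subsection $\ell=\ell_1$. In the rest of Appendix B, constants may depend on $k$.

Let $r$ and $r+\eta$ be the smallest and second smallest of the distances $|y-t_j|$. For $0<\sigma\le1$, define
$$\kappa=\min\{r,1/\sigma\},\qquad e_\sigma(t,y)=\sigma^2r\kappa\,e^{-\kappa\eta}.$$
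Since $\sigma^2r\kappa=\min\{\sigma^2r^2,\sigma r\}$, we have $e_{A\sigma}\ge Ae_\sigma$ for $1\le A\le1/\sigma$.

We first bound derivatives. Let $t_*$ be a nearest prediction, and put $D_j=(y-t_j)^2-(y-t_*)^2\ge0$ for the other indices. Then
$$\ell=(y-t_*)^2+\frac{\sum_jD_je^{-D_j}}{1+\sum_je^{-D_j}} .$$
Every first or second partial derivative of the fraction is at most $C$ in absolute value, times a factor $e^{-3D_j/4}$ for each distinct variable $D_j$ involved. Let dots denote derivatives in $t$ along a direction of sup norm at most $1$. The chain rule gives
$$\big|\dot\ell-2(t_*-y)\dot t_*\big|\le C\sum_j|\dot D_j|e^{-3D_j/4},\qquad|\ddot\ell|\le C+C\sum_j\dot D_j^2e^{-3D_j/4}. \tag{6}$$
Write $|y-t_j|=r+\eta_j$. Then $D_j=2r\eta_j+\eta_j^2$ and $|\dot D_j|\le4r+2\eta_j$, so
$$|\dot\ell|\le C(1+r),\qquad|\ddot\ell|\le C+Cr^2e^{-3r\eta/2}. \tag{7}$$

**Lemma B.1 (Damage).** *If $\|\tilde t-t\|_\infty\le\sigma\le1$, then*
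$$\ell(\tilde t,y)\le\ell(t,y)+\langle\nabla_t\ell(t,y),\tilde t-t\rangle+C\sigma^2+Ce_\sigma(\tilde t,y).$$

*Proof.* Let $r,\eta$ refer to $\tilde t$. If $r\le3$, then (7) bounds the Taylor remainder by $C\sigma^2$.

Suppose $r>3$. Along the segment from $t$ to $\tilde t$, the nearest distance lies in $[2r/3,4r/3]$. The second distance exceeds it by at least $(\eta-2\sigma)_+$. So the remainder is at most
$$C\sigma^2+C\sigma^2r^2e^{-r(\eta-2\sigma)_+}.$$
This suffices if $\sigma r\le1$.

It also suffices if $\sigma r>1$ and $\eta>4\sigma$. Indeed, $ae^{-ab}\le e^{-b}$ for $a,b\ge1$, and we apply this with $a=\sigma r$ and $b=\eta/\sigma-2$.

If $\sigma r>1$ and $\eta\le4\sigma$, the first bound in (7) limits the remainder to $C\sigma r$, which is at most a constant times $e_\sigma$. ∎

**Lemma B.2 (Repair).** *Let $0<\sigma\le1$ and $R\ge2$. For every list $t$ there is a random list $t'$ such that, for all $y$ with $r\le R$,*
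$$\mathbb E\,\ell(t',y)\le\ell(t,y)+C\sigma^2-\frac{e_\sigma(t,y)}{C\log R}.$$
*The list $t'$ is either $t$, or $t$ with one entry moved by at most $R$, or $t$ translated by a Laplace variable of scale at most $1$.*

*Proof.* Sort $t$, and call the intervals between consecutive entries *gaps*. We describe two families of mutually exclusive moves, each of total probability at most $1/2$. With the remaining probability, $t'=t$.

*Splitting moves.* A move consists of a gap, one of its two endpoints, and a power of two $\rho\in[1,R]$. It moves that endpoint outward by $\rho$. There are $N_0\le C\log R$ such moves. If the gap has length $\Delta$, we give the move probability
$$\frac{\sigma^2\kappa_\rho}{2N_0\,\rho}\,e^{-\kappa_\rho\Delta},\qquad\kappa_\rho=\min\{\rho,1/\sigma\}\in[1,\rho].$$

A label that loses its nearest prediction either lies in the gap or lies within $\rho/2$ beyond the old endpoint. It can use the other endpoint. So the move raises the min-loss by at most $\Delta\rho+\Delta^2$. By (1), it raises $\ell$ by at most $\Delta\rho+\Delta^2+\log k$. Multiplying by the probabilities and summing bounds the total increase by $C\sigma^2$, for every $y$.

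Now suppose that the two nearest predictions lie on the same side of $y$, and that $r\ge C_0$ for a large constant $C_0$. They bound a gap of length $\eta$. Consider the move toward $y$ with $\rho\in(r/2,r]$. It lowers $\ell$ by at least $3r^2/4-\log k\ge r^2/2$. Since $\kappa/2\le\kappa_\rho\le\kappa$, its expected gain is at least $e_\sigma/(8N_0)$.

*Translations.* Let $f(y)=\ell(t,y)$. Apply (6) along the all-ones direction, where $|\dot D_j|=2|t_j-t_*|$. If $t_j$ is on the same side of $y$ as $t_*$, then $D_j\ge(t_j-t_*)^2$, and its terms in (6) are bounded.

Otherwise $y$ lies in a gap with some length $\Delta$ and midpoint $\mu$. Writing $|t_j-t_*|=\Delta+a$, we have $D_j\ge2\Delta|y-\mu|+a^2$. Thus, within that gap,
$$|f'(y)-2(y-t_*)|\le C+C\Delta e^{-\Delta|y-\mu|},\qquad|f''(y)|\le C+C\Delta^2e^{-\Delta|y-\mu|}. \tag{8}$$
Outside all gaps, $|f''|\le C$.

Call gap $j$ *wide* if $\Delta_j\ge C_0$. By (8), $f'(\mu_j+1)-f'(\mu_j-1)=-2\Delta_j+O(1)$. On $[\mu_j-1,\mu_j+1]$, let $h_j$ be $f''$ clipped to $\pm C\Delta_j^2e^{-\Delta_j|y-\mu_j|}$. Set $h_j=0$ elsewhere. For $C_0$ large enough,
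$$\int h_j\le-\tfrac32\Delta_j,\qquad f''\le C'+\sum_{j\text{ wide}}h_j .$$

Let $L_\rho(v)=e^{-|v|/\rho}/(2\rho)$ be the Laplace density. It satisfies
$$f*L_\rho-f=\rho^2f''*L_\rho,\qquad\Big|\frac{L_\rho(v+v')}{L_\rho(v)}-1\Big|\le e^{|v'|/\rho}-1 . \tag{9}$$
Hence, for a suitable constant $C_1\ge3$ and all $\rho\ge C_1/\Delta_j$,
$$h_j*L_\rho(y)\le\Big(-\frac32\Delta_j+\frac{2C\Delta_j}{\rho\Delta_j-1}\Big)L_\rho(y-\mu_j)\le-\Delta_jL_\rho(y-\mu_j). \tag{10}$$
For $\rho\le b:=C_1/\Delta_j$, there is a constant $C_2\ge1$ such that
$$h_j*L_\rho(y)\le2C\Delta_j\,(L_{1/\Delta_j}*L_\rho)(y-\mu_j)\le C_2\Delta_jL_b(y-\mu_j). \tag{11}$$
To see the last step, note that the Laplace factor with the larger scale is at most $C_1L_b$. The other factor has scale at most $b/2$, so by (9), convolving with it at most doubles $L_b$.

Enlarge $C_0$ so that $C_0\ge C_1$. Put $\rho_j=\max\{C_1/\Delta_j,\sigma\}\le1$, and number the wide gaps so that $\rho_1\le\rho_2\le\cdots$. With probability $\alpha_i\sigma^2/\rho_i^2$, where $\alpha_i=(4C_2)^{i-k}$, translate the list by a Laplace variable of scale $\rho_i$. These probabilities sum to at most $1/3$.

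Consider the term $h_j$. Moves with $\rho_i\ge\rho_j$ obey (10). If $\rho_i<\rho_j$, then $\rho_j=C_1/\Delta_j$ and (11) applies. Since $C_2\sum_{i<j}\alpha_i\le\alpha_j/3$, the expected change caused by all translations is at most
$$C\sigma^2-\tfrac23\sigma^2\sum_{j\text{ wide}}\alpha_j\Delta_jL_{\rho_j}(y-\mu_j). \tag{12}$$

*Collecting the terms.* If $r\le C_0$ or $\eta>r$, then $e_\sigma\le C\sigma^2$ and no gain is needed. Otherwise, if the two nearest predictions lie on the same side of $y$, the splitting moves supply the gain.

In the remaining case, $y$ lies in a wide gap with $\Delta_j=2r+\eta\in[2r,3r]$ and $|y-\mu_j|=\eta/2$. Here $\kappa/C_1\le1/\rho_j\le\kappa$. Therefore $\sigma^2\Delta_jL_{\rho_j}(y-\mu_j)\ge e_\sigma/C_1$, and (12) supplies the gain. ∎

### B.4 Proof of Part (b)

If $\beta\le\epsilon^{-1/2}$, use part (a). If $\beta\ge2\epsilon^{-1}\log k$, use (1) and the min-loss learner with accuracy $\epsilon/2$. So assume that $\beta$ lies between these values. We may also assume that $\epsilon$ is small in terms of $k$, since otherwise $\beta=O_k(1)$ and part (a) applies.

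Set $A=C\log(1/\epsilon)$ with $C$ large, and $s=c\sqrt\epsilon/A$ with $c$ small. In (3), use the kernel
$$J(\phi)\propto\Big(\frac{\sin(n_0\phi/2)}{n_0\sin(\phi/2)}\Big)^{2p},\qquad n_0=\lceil2\pi/s\rceil,\quad m=pn_0 .$$
For $s\le|\phi|\le\pi$, we have $J(\phi)\le J(0)4^{-p}\le(2m+1)4^{-p}$. This is at most $\epsilon^2$ for some $p=O(\log(1/\epsilon))$. Then $m=O(\epsilon^{-1/2}\log^2(1/\epsilon))$ and $1-\hat J_1\le s^2/2+2\epsilon^2$.

Given $t\in[-1,1]^k$, set $\tilde t_j=z_a$ with probability $p_a(t_j)$, independently over $j$. By (3) and (4),
$$\mathbb E\,\tilde t=\hat J_1t,\qquad\Pr(\|\tilde t-t\|_\infty>s)\le k\epsilon^2 .$$

We use the scaling $\ell_\beta(t,y)=\beta^{-1}\ell_1(\sqrt\beta t,\sqrt\beta y)$. Put $\sigma=\sqrt\beta s$, so that $A\sigma\le1$. Apply Lemma B.2 to $\sqrt\beta\,\tilde t$, at scale $A\sigma$ and with $R=2\sqrt\beta$. Call the resulting list $t'$ in the original units.

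Since $e_{A\sigma}\ge Ae_\sigma$, the gain in Lemma B.2 cancels the last term of Lemma B.1. By (7), the gradient of $\ell_\beta$ is bounded by $C$ on the cube. This controls both the mean of the linear term and the event $\|\tilde t-t\|_\infty>s$. Hence, for all $|y|\le1$,
$$\mathbb E\,\ell_\beta(t',y)\le\ell_\beta(t,y)+C(A^2s^2+\epsilon^2).$$

Cancel any translation larger than $1$. This adds at most $4e^{-\sqrt\beta}$ to the expected loss and ensures that $t'\in[-3,3]^k$. Then round $t'$ to $\mathcal T$. For small $c$ and $\epsilon$, the total excess is at most $\epsilon/8$.

Let $F(t)\in P$ be the expected profile of the final list. The repair depends on $t$ only through $\tilde t$. Therefore
$$F(t)=\sum_{a_1,\dots,a_k}\Big(\prod_jp_{a_j}(t_j)\Big)\,\nu^{(a_1,\dots,a_k)}$$
for fixed vectors $\nu^{(a_1,\dots,a_k)}\in P$. Each coordinate of $F$ is a polynomial of degree at most $km$, with $|F_z|_1\le16\cdot3^{k(m+1)}$. Thus (5) holds with $\nu^*=F(t)$, and Section B.1 gives the stated time. ∎

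## C Proofs of the Lower Bounds

### C.1 A Label Distribution with a Flat Optimum

Let $Z$ have density $\frac12(1+z^2)^{-3/2}$, a rescaled Student $t_2$ law. Direct integration gives
$$\mathbb E[Z\mathbf 1\{Z>a\}]=\sqrt{p(1-p)}\ \text{ for }p=\Pr(Z>a),\qquad\mathbb E|Z-s|=\sqrt{1+s^2}.$$
Let $Y=Z$ if $|Z|\le1$, and $Y=(1+\sqrt2)\,\mathrm{sign}(Z)$ otherwise. Then $Y=\mathbb E[Z\mid Y]$. Let $q_0$ be the law of $Y$, and put $V_0=\mathbb EY^2-1<5$.

**Lemma C.1.** *Every pair of predictions has expected min-loss at least $V_0$ under $q_0$. The pair $(s-1,s+1)$ has expected min-loss at most $V_0+s^4$.*

*Proof.* Let $E$ be the event that the first prediction is nearer, and let $p=\Pr(E)$. Among events of a given probability, a tail maximizes the absolute integral of $Z$. So $b=\mathbb E[Y\mathbf 1_E]=\mathbb E[Z\mathbf 1_E]$ satisfies $b^2\le p(1-p)$. Replacing the predictions by conditional means, the loss is at least
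$$\mathbb EY^2-\frac{b^2}p-\frac{b^2}{1-p}\ge V_0 .$$
If $p\in\{0,1\}$, the loss is at least $\mathbb EY^2$.

The translated pair has loss $V_0+s^2+2-2\,\mathbb E|Y-s|$. For $|s|\le1$ we have $\mathbb E|Y-s|=\sqrt{1+s^2}$, so the excess is $(\sqrt{1+s^2}-1)^2\le s^4$. For $|s|>1$ we have $\mathbb E|Y-s|\ge1$, so the excess is at most $s^2\le s^4$. ∎

Let $q$ be the uniform mixture of $q_0$ and the $k-2$ point masses at $12,24,\dots,12(k-2)$. We claim that every list of size $k$ has expected min-loss at least $V_0/(k-1)$ under $q$.

This is clear if some point mass has no prediction within distance $3$. Otherwise, $k-2$ predictions lie at distance at least $6$ from $[-3,3]$, which contains the support of $q_0$. Clip the other two predictions to $[-3,3]$. This can only reduce the loss under $q_0$, and afterwards the distant predictions are never needed. Lemma C.1 now proves the claim.

### C.2 Proof of Theorem 4.1

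**The reduction.** Let $\omega(y)=(1-|y|)_+$. The density of $q_0$ exceeds $1/8$ on $[-1,1]$, so $q_0=\frac18\omega+\frac78q_1$ for a probability law $q_1$. Let $\delta=1/(C_0N)$, where $C_0$ is a large integer. Since $1/\delta$ is an integer, $\delta\sum_{l\in\mathbb Z}\omega(y+l\delta)=1$ for every $y$.

Given a CLWE sample $(g,\zeta)$, draw $y$ from the mixture $q$ with one change. When the component $\omega$ is selected, choose $y\in\delta(\zeta+\frac12+\mathbb Z)$ with probability $\delta\omega(y)$. Put $x=\frac12(1,g/\sqrt N)$ if $\|g\|^2\le3N$, and $x=0$ otherwise. Output $(x,y/R)$, where $R=24k$. This is a valid sample in the bounded setting.

**Null case.** Here $y\sim q$ independently of $x$. By Section C.1, every predictor satisfies
$$\mathcal L_\beta(h)\ge\mathcal L_\infty(h)\ge V^*:=\frac{V_0}{(k-1)R^2}.$$

**Planted case.** Let $s=\langle w,g\rangle/(C_0\sqrt N)$, so that $s/\delta=\sqrt N\langle w,g\rangle$. Consider the list
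$$(s-1,\ s+1,\ 12,\ \dots,\ 12(k-2)).$$
After division by $R$, its entries are linear functions of $x$ with norms at most $1$, unless $\|g\|^2>3N$. That event has probability $e^{-\Omega(N)}$ and adds only $e^{-\Omega(N)}$ to the loss.

Given $g$, the modified component has density $\omega(y)\chi((y-s)/\delta)$. Here $\chi$ is the periodic density of $e+\frac12 \bmod 1$:
$$\chi(v)=1+2\sum_{l\ge1}(-1)^l\varrho^{l^2}\cos2\pi lv,\qquad\varrho=e^{-\pi^2/8}.$$
Define
$$\Xi(v)=\sum_{l\ge1}\frac{(-1)^{l+1}\varrho^{l^2}}{2\pi^2l^2}\cos2\pi lv .$$
Then $\Xi''=\chi-1$, the function $\Xi$ has mean zero, and $\Xi(0)>0$.

Let $F_s(y)=\omega(y)(|y-s|-1)^2$. The modification changes the loss of the pair $(s-1,s+1)$ under $q_0$ by $I(s)/8$, where
$$I(s)=\int F_s(y)\Big[\chi\Big(\frac{y-s}\delta\Big)-1\Big]dy=\delta^2\int\Xi\Big(\frac{y-s}\delta\Big)F_s''(dy).$$
We compute the contribution of each part of the measure $F_s''$ to $\mathbb EI(s)/\delta^2$, as $N\to\infty$.

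- The atom at $s$ has mass $-4\omega(s)$. It contributes $-4\Xi(0)+o(1)$.
- The atoms at $\pm1$ have masses at most $s^2$. They contribute $o(1)$.
- The atom at $0$ has mass $-2(|s|-1)^2$. It contributes $-2\,\mathbb E\,\Xi(s/\delta)+o(1)=o(1)$, because $s/\delta\sim\mathcal N(0,N)$.
- The rest has a piecewise linear density with total variation $O(1+|s|)$. Since $\Xi$ has a bounded antiderivative, it contributes $O(\delta)$.

Also, $\mathbb Es^4=3\delta^2/C_0^2$. For large $C_0$ and $N$, Lemma C.1 shows that the pair has loss at most $V_0-\Xi(0)\delta^2/4$ on the modified $q_0$. The point masses cost nothing. The list therefore beats $V^*$ in min-loss by $\Omega_k(N^{-2})$.

For finite $\beta$, the inverse temperature before rescaling is $\beta'=\beta/R^2$. With $D_j=(y-t_j)^2-\ell_\infty$, we have
$$\ell_{\beta'}-\ell_\infty\le\sum_jD_je^{-\beta'D_j}.$$
Suppose $|s|\le1/2$, which fails with probability $e^{-\Omega(N)}$. Then every nonzero $D_j$ is at least $1$, with one exception: for $y\in[-1,1]$, one of them equals $4|y-s|$. On that interval, $y$ has bounded density given $g$. The expected difference is therefore $O_k(\beta^{-2}+e^{-\Omega(N)})$.

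For $C_k$ large, we conclude that
$$\mathrm{OPT}_\beta\le V^*-\Gamma,\qquad\Gamma=c_k/N^2\ge2\epsilon .$$

**Part (a).** Run the learner on the transformed samples and clip its predictions to $[-1,1]$. Estimate their min-loss within $\Gamma/8$, using $O_k(N^4)$ fresh samples. The true value is at least $V^*$ in the null case. In the planted case it is at most $V^*-\Gamma/2$ with probability at least $9/10$. This distinguishes the two cases.

**Part (b).** The likelihood ratio of the planted law of $(g,\zeta)$ to the null law is $1+f_w$, where
$$f_w=\sum_{l\ne0}\varrho^{l^2}e^{2\pi il(\zeta-\sqrt N\langle w,g\rangle)}.$$
Under the null law,
$$0\le\langle f_w,f_{w'}\rangle=\sum_{l\ne0}\varrho^{2l^2}e^{-2\pi^2l^2N\|w-w'\|^2}\le e^{-2\pi^2N\|w-w'\|^2}.$$
Fix a set $\mathcal W$ of unit vectors at mutual distance at least $1/2$, with $2^{cN}\le|\mathcal W|\le2^N$. The Gram matrix of the functions $f_w$ has row sums at most $2$. Hence $\sum_w\langle\varphi,f_w\rangle^2\le2$ whenever $|\varphi|\le1$.

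A query on the transformed sample is a query on $(g,\zeta)$, by conditional expectation. Fix the learner's random coins and answer its $Q$ queries with their null expectations. These answers are valid for all but $2Q/\tau^2$ secrets in $\mathcal W$.

The clipped output has min-loss at least $V^*$ under the null law. By the same inequality, this loss can drop by $\Gamma/2$ for only $O_k(N^4)$ secrets. Averaging over the coins gives
$$2Q/\tau^2+O_k(N^4)\ge\tfrac9{10}\,2^{cN},$$
which proves the claim. ∎

### C.3 Proof of Theorem 4.2

Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $\mathrm{NAE}(l_1,l_2,v)$ and $\mathrm{NAE}(\neg v,l_3,v_0)$. Here $v$ is a fresh variable and $v_0$ is shared by all clauses. The new instance has $d=O(N)$ variables. It is satisfiable in the yes case. In the no case, every assignment violates an $\eta/2$ fraction of its constraints.

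Let $a=1/\sqrt d$. We attach seven samples to each constraint, using a variable gadget in the spirit of Yi et al. (2014). Six of them are $(e_i,\pm a)$, for its three variables $i$. The seventh is $(x,a/3)$, where $x$ is the average of the signed coordinate vectors of its literals. The distribution picks a uniform constraint and then one of its seven samples.

A satisfying assignment $b\in\{\pm1\}^d$ gives two lines $\pm ab$ of norm one and loss zero.

Conversely, take any $\theta_1,\theta_2$ and set $b_i=\mathrm{sign}(\theta_{1,i})$. Suppose all seven samples of a constraint have residual at most $a/10$. For each of its variables, $\theta_{1,i}$ and $-\theta_{2,i}$ are then within $a/10$ of $ab_i$. If $b$ violated the constraint, both predictions on the seventh sample would have absolute value at least $0.9a$, a contradiction.

So every violated constraint has a sample with residual above $a/10$. In the no case, every pair of lines therefore has loss at least $\eta/(1400d)$. A proper learner with $\epsilon=\eta/(2000d)$ separates the two cases, and time $\mathrm{poly}(d)2^{o(1/\epsilon)}=2^{o(N)}$ would contradict Gap-ETH. ∎

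## D Proof of Theorem 6.1

We follow the no-regret method for zero-sum games (Freund and Schapire, 1999). Write $c_i(h)=c(h(x_i),y_i)$ and
$$\Phi_i(\lambda,h)=\lambda-k(\lambda-c_i(h))_+ .$$
For any $h_1^*,\dots,h_k^*$, we have $\frac1k\sum_j\Phi_i(\lambda,h_j^*)\le\min_jc_i(h_j^*)$. Since $\min\{c,\lambda\}=\lambda-(\lambda-c)_+$, the clipped fit in round $s$ satisfies
$$\frac1n\sum_i\Phi_i(\lambda_i^{(s)},h_s)\le\frac1n\sum_i\min_jc_i(h_j^*)+k\tau .$$

Each $\Phi_i(\cdot,h)$ is concave and $k$-Lipschitz, and the threshold update is projected supergradient ascent on $[0,1]$. The telescoping argument of Lemma A.1 gives
$$\max_{\lambda\in[0,1]}\frac1T\sum_s\Phi_i(\lambda,h_s)\le\frac1T\sum_s\Phi_i(\lambda_i^{(s)},h_s)+\frac k{\sqrt T}.$$
Let $\nu_x$ put mass $k/T$ at each $h_s(x)$. By Lemma 2.1, the left side is the fractional loss of $\nu_{x_i}$ at $y_i$. The empirical fractional loss thus exceeds the empirical loss of $h^*$ by at most $k\tau+k/\sqrt T$.

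It remains to pass to the population. By Lemma 2.1, the fractional loss equals
$$\int_0^1\Big(1-\frac kT\sum_s\mathbf 1\{c(h_s(x),y)\le a\}\Big)_+da .$$
For each $a$, the integrand is a $k$-Lipschitz function of a convex combination of indicators from a class of VC dimension at most $V$. Such a class has Rademacher complexity $O(\sqrt{V/n})$, and taking convex hulls does not change this. Contraction and integration over $a$ bound the complexity of the fractional losses by $O(k\sqrt{V/n})$, for every $T$.

Symmetrization and Markov's inequality give a uniform deviation of that order with probability at least $19/20$. Hoeffding's inequality controls the empirical loss of one fixed, nearly optimal $h^*$.

Finally, $\mathrm{Round}(\nu_x,u)=h^{[\lceil uL\rceil]}(x)$. So the population fractional loss is exactly $\frac1L\sum_r\mathcal L(h^{[r]})$, which proves the theorem. ∎
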